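# Steering a Learner with an Unknown Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an optimizer who repeatedly plays a bimatrix game against a no-regret learner and seeks the Stackelberg value without knowing the learner's payoffs. Against mirror ascent, this is known to be possible when the regularizer and step size are given and the learner's mixed strategies are observed. We settle the case of an unknown regularizer and a fixed step size. If the regularizer is symmetric in the actions and smooth near the uniform distribution, the optimizer needs neither the regularizer nor the step size, and sampled actions suffice. At the usual step size, one efficient algorithm has regret $\tilde O(T^{3/4})$, with polynomial dependence on the size of the game. No such bound has a smaller exponent. Without symmetry, exponentially many rounds are needed, even for well-conditioned quadratic regularizers. Our method adapts the prefix-difference confidence bounds developed for reinforcement learning with termination.

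## 1 Introduction

No-regret algorithms are often deployed against strategic opponents. An opponent who knows the learner's payoffs can steer it to the Stackelberg outcome (Deng et al., 2019). In auctions, pricing and security, however, both the payoffs and the learning rule are usually private.

Brown et al. (2023) showed that learning to steer a mean-based learner can take exponentially many rounds. Zhang et al. (2025) asked what the optimizer needs to know about the learner. They showed that the no-regret property alone is insufficient, and gave algorithms in two cases: ascent learners with two actions, and stochastic mirror ascent with a *known* regularizer and step size. Both algorithms observe mixed strategies. This leaves open whether follow-the-regularized-leader (FTRL) or mirror ascent can be steered in polynomially many rounds when the regularizer is unknown.

We approach this problem through the termination model of Tennenholtz et al. (2022). There, an observer accumulates unknown costs and emits a noisy signal of the running sum at every step. Consecutive prefixes differ in one cost, so each cost admits its own confidence interval. An FTRL learner is an observer of the same kind, since it accumulates unknown payoffs and its actions are noisy signals of their sums. Two difficulties are new. The link from sums to signals is unknown, and there are no episodes, so the sums are never reset.

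We make four contributions. **(1)** We identify a property of the opening rounds that is shared by smooth symmetric learning rules (Section 2). **(2)** We use it to prove entrywise confidence bounds for the learner's payoffs at the parametric rate, without estimating the link (Section 3). **(3)** We obtain a steering algorithm whose regret is $\tilde O(T^{3/4})$ and polynomial in the size of the game (Section 3.1). **(4)** We show that symmetry cannot be dropped and that the exponent is optimal (Section 4).

## 2 Repeated Games with a Responsive Learner

The optimizer and the learner have payoff matrices $A,B\in[0,1]^{m\times n}$, where $m,n\ge2$. In round $t\in[T]$ they simultaneously choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The optimizer knows $A$ and observes only a sample $j_t\sim y_t$. We write $B_j$ for column $j$ and $X_t=\sum_{s\le t}x_s$. The scale of $B$ can be absorbed into the learner's step size, so we normalize $\max_{i,j,k}(B_{ij}-B_{ik})=1$.

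The Stackelberg value and the optimizer's regret are
$$V=\max\{\langle x,A_j\rangle: x\in\Delta_m,\ j\in\arg\max_k\langle x,B_k\rangle\},\qquad \mathrm{Reg}(T)=TV-\mathbb E\sum_{t=1}^Tx_t^\top Ay_t .$$

The inducibility gap of action $j$ (Gan et al., 2023) is
$$\mathrm{gap}_j(B)=\max_{x\in\Delta_m}\min_{k\ne j}\langle x,B_j-B_k\rangle .$$
We assume that the game has *margin* $\gamma\in(0,1]$, meaning $|\mathrm{gap}_j(B)|\ge\gamma$ for all $j$. This is the quantitative form of Assumption 1 of Zhang et al. (2025). Let $J=\{j:\mathrm{gap}_j(B)>0\}$. At every $x$, an action outside $J$ is worse than the best response by at least $\gamma$.

Set $D=100mn/\gamma$ and $\alpha=D^{-7}$. Given a gain $g>0$, define
$$\theta^{jk}=g(B_j-B_k),\qquad Z^{jk}_t=\langle\theta^{jk},X_t\rangle .$$

**Definition 1.** Let $r\in(0,1]$ and $H=r/g$. A learner is *$(g,r)$-responsive* if, against every optimizer, with probability at least $1-1/T$,
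$$\big|y_{t,j}-y_{t,k}-Z^{jk}_{t-1}\big|\le\alpha|Z^{jk}_{t-1}|+H^{-1/2}\qquad\text{for all rounds }t\le H\text{ and all }j,k.\tag{1}$$

The error in (1) may depend arbitrarily on the history. The property is preserved when $r$ decreases. Our algorithm receives lower bounds on $\gamma$ and $r$, and does not receive $g$.

Call a map $F:\mathbb R^n\to\Delta_n$ *symmetric* if it commutes with permutations of the coordinates.

**Proposition 1.** *Suppose $y_{t+1}=F(\eta(B^\top X_t+\zeta_t))$, where with probability at least $1-1/T$ we have $\|\zeta_t\|_\infty\le\sigma\sqrt t$ for all $t\le T$. Let $F$ be symmetric and continuously differentiable near $0$, with $\kappa=\partial_1F_1(0)-\partial_2F_1(0)>0$. Then the learner is $(\kappa\eta,\ r_0/(1+\sigma))$-responsive, where $r_0>0$ depends only on $F$ and $\alpha$.*

*If also $1/L\le\kappa\le L$ and the partial derivatives of $F$ are $L$-Lipschitz in $\|\cdot\|_\infty$ on $\{\|z\|_\infty\le1/L\}$, one can take $r_0=\alpha/(2L^3)$.*

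The proposition covers FTRL and mirror ascent, started at the uniform distribution, with any symmetric strongly convex regularizer that is $C^2$ near that distribution (Appendix D). For Hedge and projected gradient ascent, $L=O(n)$. The term $\zeta_t$ allows optimistic updates and bounded unbiased payoff noise. In particular, the learner may see only a sample from $x_t$.

**Notations.** We use
$$\ell=\lceil\log_2(n^2T^3)\rceil,\qquad \rho=\frac{r}{8D^5\ell},\qquad \nu(\tau)=\frac{5\sqrt\ell}{\tau^{3/2}},\qquad \varepsilon=15\sqrt{\frac{\ell g}{\rho^3}} .$$
For a vector $S\in\mathbb R^n$, we write $S^{jk}=S_j-S_k$. For an estimate $\tilde\Theta\in\mathbb R^{m\times n}$, we write $\tilde\theta^{jk}=\tilde\Theta_j-\tilde\Theta_k$, and $\tilde Z^{jk}=\langle\tilde\theta^{jk},X_t\rangle$ at the current time $t$.

## 3 A Prefix-Difference Approach to Steering

The optimizer must compare the values of different best-response regions. Visiting them one at a time is too expensive, because each visit has to outweigh the entire past and can double the elapsed time. We therefore ask: **can all the relevant payoffs be learned during the first $H$ rounds?** We show that they can, to accuracy of order $H^{-1/2}$.

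**Learning the Payoffs.** A *block* of $v\in\Delta_m$ consists of $2\tau$ consecutive rounds in which the optimizer plays $v$. Let $\bar Y^{(1)},\bar Y^{(2)}\in\Delta_n$ be the empirical frequencies of the learner's actions in its two halves. The *slope* and *level* of the block are
$$S=\frac{\bar Y^{(2)}-\bar Y^{(1)}}{\tau},\qquad \hat Z=\bar Y^{(2)}+\frac{\tau+1}{2}S .$$
As in Tennenholtz et al. (2022), the common prefix cancels in the difference. The following lemma holds on a good event of probability at least $1-3/T$, defined in Appendix A.

**Lemma 1 (Prefix Differences).** *Suppose a block of $v$ occupies rounds $s+1,\dots,s+2\tau\le H$, and $|Z^{jk}_t|\le W$ for $s\le t\le s+2\tau$. On the good event,*
$$|S^{jk}-\langle\theta^{jk},v\rangle|\le\frac{2\alpha W}{\tau}+\nu(\tau),\qquad |\hat Z^{jk}-Z^{jk}_{s+2\tau}|\le3\alpha W+2\tau\nu(\tau).$$

One block of each pure action gives a coarse estimate of $B$. Its relative bias is of order $\alpha m$, and longer blocks do not reduce it.

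**Removing the Bias.** The bias in Lemma 1 is proportional to $W$, so it vanishes when $j$ and $k$ are tied. We move to an estimated tie and play strategies that, according to the current estimate, preserve it. The observed slopes then measure the error of that estimate, with a bias that is a small fraction of the same error. Repeating this step contracts the error down to the sampling noise. The result is $\theta^{jk}$ up to a positive scalar.

**Reaching the Ties.** Moving to each tie separately would again take exponential time. Instead, we pick a strategy under which an action $a\in J$ is the worst in $J$, and then raise $a$ toward the top. On its way it meets every other action of $J$, so a single multiplicative increase in time pays for all these ties. We repeat this with the second-worst action $b$. No three columns in $J$ are collinear, so the identities $\theta^{ak}-\theta^{bk}=\theta^{ab}$ determine the unknown scalars up to one common factor.

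---

**Algorithm 1: PrefixSteer** (inputs $A,T,\gamma,r$)

1. For $\tau=1,2,4,\dots$, play one block of each of $e_1,\dots,e_m$. Let row $i$ of $\tilde\Theta$ be the slope of block $i$, and let $\tilde g=\max_{j,k}\|\tilde\theta^{jk}\|_\infty$. Stop when $\tilde g\ge\nu(\tau)+\rho/\tau$, and keep this $\tau$ from now on.
2. Set $\tilde J=\{j:\mathrm{gap}_j(\tilde\Theta)>0\}$, and let $x^j$ attain $\mathrm{gap}_j(\tilde\Theta)$. If $|\tilde J|=1$, set $\hat\Theta=0$ and go to step 6.
3. Draw $\ell$ uniform points of $[0,1]^m$ and normalize them to $\Delta_m$. Let $x^\circ$ be the one maximizing $\min_{j\ne k\in\tilde J}|\langle\tilde\theta^{jk},x^\circ\rangle|$. Let $a,b\in\tilde J$ have the lowest and second-lowest values of $\langle\tilde\Theta_j,x^\circ\rangle$.
4. First for $p=a$, $U=\tilde J\setminus\{a\}$, and then for $p=b$, $U=\tilde J\setminus\{a,b\}$, repeat while $U\ne\emptyset$:
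   - *Descent:* play $x^\circ$ until $\tilde Z^{pk}\le0$ for all $k\in U$.
   - *Ascent:* play $x^p$ until $\tilde Z^{pk}\ge0$ for some $k\in U$.
   - Set $\phi^{pk}=\text{Calibrate}(p,k)$ and remove $k$ from $U$.
5. Set $\hat\Theta_a=0$ and $\hat\Theta_b=-\phi^{ab}$. For every other $k\in\tilde J$, minimize $\|s\phi^{ak}-s'\phi^{bk}-\phi^{ab}\|_\infty$ over $s,s'\in[0,4]$, and set $\hat\Theta_k=-s\phi^{ak}$.
6. Let $\hat\mu=2D^3\nu(\tau)+(\tau T)^{-1/2}$. Maximize $\langle x,A_j\rangle$ over $j\in\tilde J$ and $x\in\Delta_m$, subject to $\langle x,\hat\Theta_j-\hat\Theta_k\rangle\ge\hat\mu$ for all $k\in\tilde J\setminus\{j\}$. Play the maximizing $x$ in all remaining rounds.

**Algorithm 2: Calibrate$(p,k)$**

Write $\tilde\theta=\tilde\theta^{pk}$, and let $i^+,i^-$ index its largest and smallest entries. Initialize $\phi=\tilde\theta$. Repeat the following $\ell$ times, then return $\phi$.

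1. For each $i\ne i^+$, mix $e_i$ with $e_{i^+}$ if $\phi_i\le0$, and with $e_{i^-}$ otherwise, to obtain $v_i\in\Delta_m$ with $\langle\phi,v_i\rangle=0$. Play one block of $v_i$ and record its slope $S_i^{pk}$.
2. Replace $\phi$ by the solution of $\phi_{i^+}=\tilde\theta_{i^+}$ and $\langle\phi,v_i\rangle=S^{pk}_i$ for $i\ne i^+$. Clip each $\phi_i$ to the interval $\tilde\theta_i\pm D^{-5}\tilde g$.
3. Let $\hat Z$ be the level of the last block. Take $i=i^-$ if $\hat Z^{pk}>0$, and $i=i^+$ otherwise. Play $e_i$ for $\lfloor|\hat Z^{pk}|/|\tilde\theta_i|\rfloor$ rounds.

---

If a step is undefined or infeasible, the algorithm plays arbitrarily. Its computation consists of polynomially many linear programs and linear systems. Steps 1–5 satisfy the following guarantee, proved in Appendix C.

**Theorem 1 (Local Payoff Confidence Bound).** *Let the learner be $(g,r)$-responsive, with $H\le T$ and $\varepsilon\le D^{-7}$. With probability at least $1-3/T$, steps 1–5 end by round $H$, with $\tilde J=J$ and $\rho/(2g)\le\tau\le8\rho/g$. On the same event, there is $c\in[1/2,2]$ such that, for all $i\in[m]$ and $j,k\in J$,*
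$$\big|(\hat\Theta_{ij}-\hat\Theta_{ik})-cg(B_{ij}-B_{ik})\big|\le D^3\nu(\tau)\le D^3\varepsilon g .$$

### 3.1 Steering with Calibrated Payoffs

Step 6 commits to a strategy that remains inside a best-response region despite the estimation error, following Deng et al. (2019) and Zhang et al. (2025). After round $H$, we require only a regret bound of the usual form: against every optimizer,
$$\mathbb E\Big[\max_j\sum_{t=1}^Tx_t^\top B(e_j-y_t)\Big]\le\lambda\,(gT+1/g).\tag{2}$$
The algorithm does not know $\lambda$.

**Theorem 2 (Regret of PrefixSteer).** *In every game with margin $\gamma$, against every $(g,r)$-responsive learner satisfying (2),*
$$\mathrm{Reg}(T)\le\big(D^{16}\ell^2r^{-3/2}+4\lambda\big)\Big(T\sqrt g+\sqrt{T/g}\Big).$$

The proof is in Appendix B. For a learner as in Proposition 1 that satisfies (2) and uses $\eta=\Theta(T^{-1/2})$, it gives
$$\mathrm{Reg}(T)\le\mathrm{poly}(m,n,1/\gamma,L,\sigma,\lambda,\log T)\cdot T^{3/4}.$$
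The input $r$ can also be removed asymptotically. For a fixed game, a fixed $F$ and $\sigma=O(\sqrt{\log T})$, the choice $r=1/\log T$ is valid for all large $T$.

## 4 Lower Bounds

We first show that, without symmetry, an unknown regularizer can hide the payoffs for exponentially many rounds.

**Theorem 3 (Symmetry Is Needed).** *Let $m\ge3(1+\log_2T)$, $n=m+3$ and $\eta>0$. There are a matrix $A$ and $m$ pairs $(B^{(k)},R_k)$ with the following properties.*

- *Each game has margin $1/(12m)$.*
- *Each regularizer has the form $R_k(y)=\frac12\|M_ky\|_2^2$, where $\|M_k\|_2,\|M_k^{-1}\|_2\le13$, and is minimized on $\Delta_n$ at the uniform distribution.*
- *For every optimizer, even one that knows $\eta$ and observes $y_t$, there is a $k$ such that $\mathrm{Reg}(T)\ge T/2$ against FTRL with payoffs $B^{(k)}$, regularizer $R_k$ and step size $\eta$.*

Next, we show that the term $T\sqrt g$ is needed even when the learning rule is known.

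**Theorem 4 (The Exponent Is Optimal).** *Let $N=\lceil4(1+\log_2T)\rceil$ and $\eta\in(0,1]$. There are $N$ games of size $2N\times(2N+1)$, with a common $A$ and margin $1/8$, such that every optimizer facing Hedge with known step size $\eta$ has, in one of them,*
$$\mathrm{Reg}(T)\ge\frac{T\sqrt\eta}{6000}-N\Big(\frac{3\ln T}{\eta}+2\Big).$$

At $\eta=T^{-1/2}$ this is $\Omega(T^{3/4})$, and Theorem 2 gives $\tilde O(T^{3/4})$ on the same games. Both proofs are in Appendix E.

## 5 Related Work

**Strategizing against Learners.** Deng et al. (2019) established the Stackelberg guarantee for known payoffs. Later work studies the value and complexity of planning against a given learner (Assos et al., 2024, 2025; Su and Vlatakis-Gkaragkounis, 2026). Handina et al. (2026) give the optimizer advice about the learner's algorithm.

**Steering with Unknown Payoffs.** The closest work is Zhang et al. (2025). For symmetric regularizers and a fixed step size, we remove their need for the regularizer, the step size and the mixed strategies. Brown et al. (2023) simulate best-response queries. The simulation has polynomial overhead for learners with no adaptive regret, but can have exponential overhead otherwise. Query methods may themselves need exponentially many queries when best-response regions have small volume (Peng et al., 2019). We make no volume assumption.

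**Local Confidence from Cumulative Feedback.** Differencing consecutive prefixes to obtain entrywise bounds is the idea we take from Tennenholtz et al. (2022). Their analysis has a known logistic link and repeated episodes. The calibration at ties replaces the known link, and the two-action schedule replaces the resets.

**Choice Models.** Wu et al. (2022) recover a follower's payoffs from logit responses. In econometrics, the order of choice probabilities is used to identify utilities without specifying the link (Manski, 1975; Fox, 2007). Our use of ties rests on the same observation. Here, however, the covariates must follow a single increasing path.

## 6 Discussion

An unknown regularizer can delay steering for exponentially many rounds. A smooth symmetric one does not change the optimal exponent of $T$.

**The Role of $H$.** All of the optimizer's learning takes place while the learner is close to uniform. A small fixed step size makes this period long. Schedules such as $\eta_t=t^{-1/2}$ need not have a long period of this kind, and Theorem 2 gives no useful guarantee for them.

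**Limitations and Societal Impact.** The polynomial in Theorem 2 is large, and we have not optimized it. Theorem 4 uses games of logarithmic size. It rules out a better exponent among bounds polynomial in the size of the game, but not for each fixed game. Our benchmark is the Stackelberg value, which an informed optimizer can sometimes exceed. Finally, Theorem 1 is a method for extracting private preferences. Users of standard learning algorithms should not assume that keeping their configuration secret protects those preferences.

---

# Appendix

## Organization of the Appendix

Appendix A defines the good event. Appendix B derives Theorem 2 from Theorem 1. Appendix C proves Lemma 1 and Theorem 1. Appendix D proves Proposition 1, and Appendix E proves the lower bounds.

## A Failure Events

Let $\gamma'=\gamma/(4mn^2)$. There are three failure events.

- $\mathcal F^{\rm resp}$: inequality (1) fails. This has probability at most $1/T$ by definition.

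- $\mathcal F^{\rm noise}$: for some interval $I\subseteq[T]$ and some $j\ne k$,
$$\Big|\sum_{t\in I}(e_{j_t}-y_t)^{jk}\Big|>\sqrt{2|I|\ell}.$$
The summands are martingale differences whose conditional ranges have length at most $2$. Azuma–Hoeffding and a union bound give probability at most $n^2T^2e^{-\ell}\le1/T$.

- $\mathcal F^{\rm draw}$: step 3 is reached with $\|\tilde\theta^{jk}\|_\infty\ge\gamma g/2$ for all distinct $j,k\in\tilde J$, but $|\langle\tilde\theta^{jk},x^\circ\rangle|<\gamma'g$ for some such pair.

To bound the last event, let $u$ be uniform on $[0,1]^m$. Condition on all its coordinates except one where $|\tilde\theta^{jk}_i|$ is largest. This gives
$$\Pr\big[|\langle\tilde\theta^{jk},u\rangle|<\gamma g/(4n^2)\big]\le1/n^2 .$$
There are at most $n^2/2$ pairs, and $\|u\|_1\le m$. Each draw therefore succeeds with probability at least $1/2$, so $\Pr[\mathcal F^{\rm draw}]\le2^{-\ell}\le1/T$.

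The good event $\mathcal G$ is the complement of the union of these events. It has probability at least $1-3/T$.

## B Regret Analysis

*Proof of Theorem 2.* Put $K=D^{16}\ell^2r^{-3/2}$ and $\mu_0=\sqrt g+(gT)^{-1/2}$. We must show that $\mathrm{Reg}(T)\le(K+4\lambda)T\mu_0$. Since $\mathrm{Reg}(T)\le T$, we may assume $K\mu_0<1$.

Then $g<1$ and $H\le1/g\le T$. Using $D\ge400$,
$$\varepsilon\le340D^{7.5}\ell^2r^{-3/2}\sqrt g\le D^{-7}K\sqrt g\le D^{-7}.$$
Thus the conclusions of Theorem 1 hold on $\mathcal G$. Let $\mu=\hat\mu/g$. From $\rho/(2g)\le\tau\le1/g$,
$$\mu_0\le\mu\le2D^3\varepsilon+\sqrt{\frac{2}{\rho gT}}\le D^{-4}K\mu_0 .$$
In particular, $w:=3\mu/\gamma\le K\mu_0/2<1$.

**Value of the commitment.** Let $(x^*,j^*)$ attain $V$. Then $j^*\in J$. Let $\bar x$ attain $\mathrm{gap}_{j^*}(B)$, and set $x=(1-w)x^*+w\bar x$. The error in Theorem 1 is at most $\hat\mu/2$, so for $k\in J\setminus\{j^*\}$,
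$$\langle x,\hat\Theta_{j^*}-\hat\Theta_k\rangle\ge cgw\gamma-\hat\mu/2\ge\hat\mu .$$
Hence step 6 is feasible, and its solution $(\hat x,\hat\jmath)$ satisfies $\langle\hat x,A_{\hat\jmath}\rangle\ge V-w$.

**Incentive of the learner.** For $k\in J\setminus\{\hat\jmath\}$,
$$\langle\hat x,B_{\hat\jmath}-B_k\rangle\ge\frac{\hat\mu/2}{cg}\ge\frac\mu4 .$$
All best responses lie in $J$, so $\hat\jmath$ is the best response to $\hat x$. For $k\notin J$, the same difference is therefore at least $\gamma\ge\mu/4$.

**Deviations of the learner.** On $\mathcal G$, let $Q$ be the sum of $1-y_{t,\hat\jmath}$ over the rounds of step 6. Set $Q=0$ off $\mathcal G$. The learner's regret is at least $\mu_0Q/4-H$ on $\mathcal G$, and at least $-T$ always. We have $gT+1/g\le T\mu_0^2$ and $H+3\le4/g\le4T\mu_0^2$. Hence (2) gives
$$\mathbb EQ\le\frac4{\mu_0}\big(\lambda T\mu_0^2+H+3\big)\le(4\lambda+16)T\mu_0 .$$

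In step 6, $\hat x^\top Ay_t\ge V-w-(1-y_{t,\hat\jmath})$. Adding the costs of failure and exploration,
$$\mathrm{Reg}(T)\le3+H+\tfrac12KT\mu_0+\mathbb EQ\le\big(\tfrac12K+4\lambda+20\big)T\mu_0\le(K+4\lambda)T\mu_0.\qquad\blacksquare$$

## C Payoff Concentration

Throughout this appendix we work on $\mathcal G$. From C.2 on we also assume the hypotheses of Theorem 1. Let $\xi=D^{-6}$.

### C.1 Prefix Differences

*Proof of Lemma 1.* In each half of the block, the empirical difference $\bar Y^{jk}$ differs from the average of $Z^{jk}_{t-1}$ over that half by at most
$$\alpha W+H^{-1/2}+\sqrt{2\ell/\tau}\le\alpha W+\tau\nu(\tau)/2 .$$
Here we used $\tau\le H$. The two averages of $Z^{jk}_{t-1}$ differ by exactly $\tau\langle\theta^{jk},v\rangle$, which proves the first bound.

The average over the second half equals $Z^{jk}_{s+2\tau}-\frac{\tau+1}2\langle\theta^{jk},v\rangle$. The error of the level is therefore at most $\alpha W+\tau\nu(\tau)/2$ plus $\tau$ times the error of the slope. This proves the second bound. $\blacksquare$

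### C.2 The Coarse Estimate

**Lemma 2.** *Step 1 stops by round $4m\tau$, with $\rho/(2g)\le\tau\le8\rho/g$. At that point $\nu(\tau)\le\varepsilon g$, and $\|\tilde\theta^{jk}-\theta^{jk}\|_\infty\le\xi g$ for all $j,k$.*

*Proof.* The pass with parameter $\tau$ ends before round $4m\tau$, which is at most $H$ when $\tau\le8\rho/g$. For such $\tau$, Lemma 1 with $W=4m\tau g$ gives
$$\|\tilde\theta^{jk}-\theta^{jk}\|_\infty\le8\alpha mg+\nu(\tau).\tag{3}$$
By the normalization of $B$, the same bound holds for $|\tilde g-g|$.

If the algorithm stops at such a $\tau$, then $\rho/\tau\le\tilde g-\nu(\tau)\le2g$. For every $\tau\ge\rho/(2g)$,
$$\nu(\tau)\le5\sqrt\ell\,(2g/\rho)^{3/2}\le\varepsilon g .$$

Since $\varepsilon\le1$, we have $4\rho/g\ge1$, so some power of two lies in $[4\rho/g,8\rho/g]$. If the algorithm reaches that value, then
$$\tilde g\ge(1-8\alpha m-\varepsilon)g\ge\varepsilon g+g/4\ge\nu(\tau)+\rho/\tau ,$$
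and it stops. At the stopping time, the right side of (3) is at most $(8m+1)D^{-7}g\le\xi g$. $\blacksquare$

Lemma 2 implies that $\tilde J=J$, that $|\tilde g-g|\le\xi g$, and that $\|\tilde\theta^{jk}\|_\infty\le2g$. If $|J|=1$, Theorem 1 is already proved, so assume $|J|\ge2$. By Lemma 2 and the absence of $\mathcal F^{\rm draw}$, throughout step 4,
$$\langle\tilde\theta^{pk},x^p\rangle\ge\gamma g/2,\qquad\langle\tilde\theta^{pk},x^\circ\rangle\le-\gamma'g\qquad\text{for }k\in U.\tag{4}$$

From now on write $\nu=\nu(\tau)$, $t_{\rm cal}=2m\ell\tau$ and $t_{\max}=D^5\ell\tau$. Lemma 2 gives $t_{\max}\le H$. Since $\tau\le1/g$, we also have
$$g\le1/\tau\le\tau\nu,\qquad\nu\le D^{-7}g.\tag{5}$$

### C.3 Calibration at a Tie

**Lemma 3.** *Suppose Calibrate$(p,k)$ is called at a time $t\le t_{\max}-t_{\rm cal}$ with $|\tilde Z^{pk}|\le2g$. Then it lasts at most $t_{\rm cal}$ rounds. Its output satisfies $\|\phi^{pk}-c_{pk}\theta^{pk}\|_\infty\le61\nu/\gamma^2$ for some $c_{pk}\in[1/2,2]$.*

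*Proof.* We drop the superscript $pk$.

**The target.** Since $p,k\in J$, the vector $\theta$ has an entry at least $\gamma g$ and an entry at most $-\gamma g$. Thus $\tilde\theta_{i^+}\ge(\gamma-\xi)g$ and $\theta_{i^+}\ge\gamma g/2$, and symmetrically for $i^-$. Set $c=\tilde\theta_{i^+}/\theta_{i^+}$. Then
$$|c-1|\le2\xi/\gamma,\qquad\|c\theta-\tilde\theta\|_\infty\le3\xi g/\gamma\le D^{-5}\tilde g .$$
So $c\theta$ lies in the clipping box, and clipping cannot increase the distance to it. Every $\phi$ in this box satisfies $\|\phi\|_\infty\le2g$, $\phi_{i^+}\ge\gamma g/2$ and $\phi_{i^-}\le-\gamma g/2$.

**The linear system.** By these bounds, $v_i$ puts weight at least $\gamma/(\gamma+4)\ge\gamma/5$ on $e_i$. Suppose $d_{i^+}=0$ and $|\langle d,v_i\rangle|\le\beta$ for all $i\ne i^+$. Every index that is mixed with $i^+$, including $i^-$, has $|d_i|\le5\beta/\gamma$. Every other index has $|d_i|\le(5/\gamma)(\beta+5\beta/\gamma)$. Therefore
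$$\|d\|_\infty\le30\beta/\gamma^2.\tag{6}$$
In particular, the system in Algorithm 2 has a unique solution.

**One iteration.** At the start of an iteration, let
$$E=\max\{\|\phi-c\theta\|_\infty,\ |Z|/\tau\},$$
and suppose its blocks end by round $H$. Since $\langle\phi,v_i\rangle=0$, we have $|\langle\theta,v_i\rangle|\le E/c\le2E$. Hence $|Z|\le W:=4m\tau E$ during all $m-1$ blocks. By Lemma 1,
$$|S_i-c\langle\theta,v_i\rangle|\le(8\alpha m+4\xi/\gamma)E+\nu .$$
By (6), the new estimate $\phi'$ satisfies
$$\|\phi'-c\theta\|_\infty\le\frac{30}{\gamma^2}\big[(8\alpha m+4\xi/\gamma)E+\nu\big]\le\frac E2+\frac{30\nu}{\gamma^2}.$$

Lemma 1 also gives $|\hat Z|\le2W+2\tau\nu$. The last step of the iteration therefore lasts
$$q\le\frac{4(W+\tau\nu)}{\gamma g}\tag{7}$$
rounds. By the choice of $q$ and $i$, we have $|\hat Z+q\tilde\theta_i|\le2g$. The new value $Z'$ thus satisfies
$$|Z'|\le(3\alpha W+2\tau\nu)+2g+q\xi g\le(3\alpha+4\xi/\gamma)W+5\tau\nu\le\tau(E/2+5\nu),$$
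where we used (5). Together, the two bounds give $E'\le E/2+30\nu/\gamma^2$.

**All iterations.** Initially $|Z|\le2g+\xi gt_{\max}=2g+g\ell\tau/D$. With (5), this gives $E_0\le2g\ell/D$. After $h$ iterations,
$$E_h\le2^{-h}E_0+60\nu/\gamma^2 .$$
Summing (7), the last steps of the iterations use at most
$$\frac{4\tau}{\gamma g}\Big[4m\Big(2E_0+\frac{60\ell\nu}{\gamma^2}\Big)+\ell\nu\Big]\le\ell\tau\Big[\frac{64m}{\gamma D}+\frac{964m}{\gamma^3D^7}\Big]\le\ell\tau$$
rounds. The blocks use $2(m-1)\ell\tau$ rounds, so the total is at most $t_{\rm cal}$.

The same count, applied to the first $h$ iterations, shows that the blocks of iteration $h+1$ end by round $t+t_{\rm cal}\le H$. By induction, every use of Lemma 1 above is valid.

Finally, $\ell2^{-\ell}\le1/T$ and $g\le T\nu$, so $2^{-\ell}E_0\le\nu$. Hence $E_\ell\le61\nu/\gamma^2$. $\blacksquare$

### C.4 Reaching All the Ties

**Lemma 4.** *Every call to Calibrate satisfies the hypotheses of Lemma 3, and step 4 ends by round $t_{\max}$.*

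*Proof.* One round changes each $\tilde Z^{pk}$ by at most $2g$. At the end of an ascent, every $k\in U$ therefore has $\tilde Z^{pk}\le2g$, and the selected $k$ also has $\tilde Z^{pk}\ge0$. This is the second hypothesis of Lemma 3.

We now count rounds, charging $t_{\rm cal}$ to each call. Suppose the loop for $p$ starts at time $s\ge1$. By (4), its first descent takes at most $2s/\gamma'+1$ rounds. After each call, $\tilde Z^{pk}\le2g(t_{\rm cal}+1)$ for all $k\in U$. Each later descent thus takes at most $2(t_{\rm cal}+1)/\gamma'+1$ rounds. There are at most $n$ calls. Counting from round 1, the number of rounds outside the ascents of this loop is at most
$$Q=6(s+nt_{\rm cal})/\gamma' .$$

After a total of $u$ ascent rounds, (4) gives $\tilde Z^{pk}\ge u\gamma g/2-2gQ$ for all $k\in U$. An ascent continues only while these values are negative. All the ascents of the loop together therefore take at most $4Q/\gamma+1$ rounds, and the loop ends by time
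$$6Q/\gamma\le D^2(s+nt_{\rm cal}).$$

The first loop starts at $s\le4m\tau\le nt_{\rm cal}$. Applying the last bound twice, step 4 ends by time $3D^4nt_{\rm cal}\le t_{\max}$.

This count also applies to any initial part of the execution, with $t_{\rm cal}$ charged to the call about to begin. By induction on the calls, each starts by time $t_{\max}-t_{\rm cal}$, and Lemma 3 justifies its charge. $\blacksquare$

### C.5 From Pairs to the Payoff Matrix

**Lemma 5.** *If $j_1,j_2,j_3\in J$ are distinct and $w_1+w_2+w_3=0$, then $\|\sum_hw_hB_{j_h}\|_\infty\ge\gamma\max_h|w_h|$.*

*Proof.* After relabeling and possibly changing all signs, $w_1=\max_h|w_h|$. This forces $w_2,w_3\le0$. If $x$ attains $\mathrm{gap}_{j_1}(B)$, then
$$\Big\langle x,\sum_hw_hB_{j_h}\Big\rangle=\sum_{h=2,3}|w_h|\langle x,B_{j_1}-B_{j_h}\rangle\ge\gamma w_1.\qquad\blacksquare$$

*Proof of Theorem 1.* Lemmas 2 and 4 give the claims about $\tau$, $\tilde J$ and the duration. Let $\beta=61\nu/\gamma^2$ and $c=c_{ab}$. Fix $k\in J\setminus\{a,b\}$.

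In step 5, the choice $(c/c_{ak},\,c/c_{bk})$ is feasible. By Lemma 3 and the identity $\theta^{ak}-\theta^{bk}=\theta^{ab}$, its objective is at most $9\beta$. The minimizer $(s,s')$ therefore satisfies
$$\big\|(sc_{ak}-c)\theta^{ak}-(s'c_{bk}-c)\theta^{bk}\big\|_\infty\le18\beta .$$
The vector on the left is $g$ times a combination of $B_a,B_b,B_k$ whose coefficients sum to zero. The coefficient of $B_a$ is $sc_{ak}-c$. Lemma 5 gives $|sc_{ak}-c|\le18\beta/(\gamma g)$, and hence
$$\|\hat\Theta_k-cg(B_k-B_a)\|_\infty=\|s\phi^{ak}-c\theta^{ak}\|_\infty\le4\beta+18\beta/\gamma\le22\beta/\gamma .$$
The same bound holds for $k=a$ and $k=b$ by construction. The difference of any two columns thus has error at most $44\beta/\gamma=2684\nu/\gamma^3\le D^3\nu$. $\blacksquare$

## D Symmetric Rules Are Responsive

*Proof of Proposition 1.* By symmetry, $\partial_jF_j(0)-\partial_kF_j(0)=\kappa$ for all $j\ne k$. Choose $\omega>0$ such that $F$ is $C^1$ on the cube $\|z\|_\infty\le\omega$ and $|\partial_jF_j-\partial_kF_j-\kappa|\le\alpha\kappa$ there.

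For $z$ in this cube, let $z'$ be $z$ with coordinates $j$ and $k$ exchanged. Then $F_k(z)=F_j(z')$ and $z-z'=(z_j-z_k)(e_j-e_k)$. Integrating along the segment from $z'$ to $z$ gives
$$F_j(z)-F_k(z)=\kappa'(z_j-z_k)\qquad\text{for some }\kappa'\text{ with }|\kappa'-\kappa|\le\alpha\kappa.\tag{8}$$

Take $r_0=\min\{\kappa\omega,1/4\}$, $r=r_0/(1+\sigma)$ and $g=\kappa\eta$. For $t\le H$, the argument of $F$ has norm at most $\eta(1+\sigma)H\le\omega$. By (8), the left side of (1) is at most
$$\alpha|Z^{jk}_{t-1}|+4g\sigma\sqrt H=\alpha|Z^{jk}_{t-1}|+4\sigma rH^{-1/2}.$$
Since $4\sigma r\le1$, this proves (1). Under the Lipschitz assumption we may take $\omega=\alpha/(2L^2)$, which gives $r_0\ge\alpha/(2L^3)$. $\blacksquare$

For FTRL, $F(z)=\arg\max_{y\in\Delta_n}\{\langle z,y\rangle-R(y)\}$. If $R$ is symmetric and strongly convex, then $F$ is symmetric and $F(0)$ is uniform. If $R$ is also $C^2$ near that point, the inverse function theorem shows that $F$ is $C^1$ near $0$. Its derivative on $\mathbf 1^\perp$ is the inverse of the Hessian of $R$ on that space, so $2\kappa=(e_1-e_2)^\top F'(0)(e_1-e_2)>0$. Mirror ascent started at the uniform distribution has the same iterates as FTRL while they are interior, which holds for $t\le H$ when $\omega$ is small enough.

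## E Proofs of the Lower Bounds

Both proofs exploit the slow forgetting of cumulative-payoff learners, the obstacle identified by Brown et al. (2023).

**Lemma 6.** *Partition the optimizer's actions into groups. Call a group exposed at time $t\ge1$ if its total weight in $X_t$ exceeds $2t/3$. At most $1+\log_2T$ groups are ever exposed.*

*Proof.* If two different groups are exposed at times $t\le t'$, then $t'>2t/3+2t'/3$. Hence $t'>2t$. $\blacksquare$

### E.1 Proof of Theorem 3

**The instances.** The learner's actions are $0,1,\dots,m,+,-$. Let $A_{i,+}=1$ for all $i$, and let all other entries of $A$ be zero. For $k\in[m]$, set $B^{(k)}=(U^{(k)}+10)/12$ entrywise, where
$$U^{(k)}_{i,0}=0,\qquad U^{(k)}_{i,j}=\mathbb 1\{i=j\}\quad(j\in[m]),\qquad U^{(k)}_{i,\pm}=-4\pm6\cdot\mathbb 1\{i=k\}.$$

We check the gaps in $U^{(k)}$. Action $+$ leads by $1$ at $e_k$. Each $j\in[m]\setminus\{k\}$ leads by $1$ at $e_j$. Action $k$ leads by at least $1/3$ at any strategy with weight $2/3$ on $k$. Actions $0$ and $-$ have gaps at most $-1/m$ and $-4$. Thus $B^{(k)}$ has margin $1/(12m)$, and $V=1$.

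Define
$$M_k=I+6(e_k-e_0)(e_+-e_-)^\top .$$
The rank-one term has norm $12$ and square zero, so $\|M_k\|_2,\|M_k^{-1}\|_2\le13$. Whenever $y_+=y_-$,
$$\nabla R_k(y)=y+6(y_k-y_0)(e_+-e_-).\tag{9}$$
In particular, the uniform distribution minimizes $R_k$ on $\Delta_n$.

**A response that does not depend on $k$.** Put $w=\eta X_t/12$ and $s=\|w\|_1$. Up to a common shift, the learner's scaled cumulative payoffs are
$$z=z^\circ+6w_k(e_+-e_-),\qquad z^\circ=(0,w_1,\dots,w_m,-4s,-4s).$$
Let $y^\circ$ be the Euclidean projection of $z^\circ$ onto $\Delta_n$. Then $y^\circ_j=\max\{z^\circ_j+q,0\}$ for some $q\in\mathbb R$.

We claim that FTRL plays $y^\circ$ whenever $w_k\le2s/3$. By the KKT conditions, it suffices to show that $z-\nabla R_k(y^\circ)+q\mathbf 1\le0$, with equality on the support of $y^\circ$. By (9), this vector equals
$$(z^\circ-y^\circ+q\mathbf 1)+6(w_k-y_k^\circ+y_0^\circ)(e_+-e_-).$$
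The first term satisfies the conditions, since $y^\circ$ is the projection of $z^\circ$.

- If $q\ge0$, then $y^\circ_0=q$ and $y^\circ_k=w_k+q$, so the second term vanishes.
- If $q<0$, then $y^\circ_0=y^\circ_\pm=0$ and $0\le y^\circ_k\le w_k$. The coordinates $\pm$ are outside the support, and their values are at most $-4s+q+6w_k<0$.

This proves the claim.

**Conclusion.** Run the optimizer against the response $y^\circ$. Apply Lemma 6 with singleton groups. Some $k$ is exposed in this run with probability at most $(1+\log_2T)/m\le1/3$. Couple this run to the run in instance $k$ using the same randomness. If $k$ is never exposed, the two runs coincide. In that case $y_{t,+}$ is a smallest coordinate of $y_t$, so $y_{t,+}\le1/n\le1/6$. Since $V=1$, regret is always nonnegative, and
$$\mathrm{Reg}(T)\ge\tfrac23\cdot\tfrac56\,T\ge T/2.\qquad\blacksquare$$

### E.2 Proof of Theorem 4

**The instances.** For each $h\in[N]$, the optimizer has a group of two actions, $(h,1)$ and $(h,2)$. The learner has actions $(h,+)$ and $(h,-)$, and one further action $0$ that always pays $3/4$. Within group $h$, the learner's payoffs are:

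| | $(h,+)$ | $(h,-)$ |
|---|---|---|
| $(h,1)$ | $1$ | $3/4$ |
| $(h,2)$ | $3/4+\delta_h$ | $1$ |

Payoffs between different groups are zero. The optimizer receives $1$ at the pairs $((h,2),(h,+))$ and zero elsewhere.

Let $\delta=\sqrt\eta/1000$. In game $k\in[N]$, set $\delta_h=\delta\,\mathbb 1\{h=k\}$. In a reference game $0$, set every $\delta_h=0$. Let $P_k$ be the law of play in game $k$.

The actions $(h,\pm)$ lead by at least $1/8$ at the corresponding pure strategies, and action $0$ does so at the uniform strategy. The margin is therefore $1/8$. Put $V_h=1/(2-4\delta_h)$. In game $k$, placing weight $V_k$ on $(k,2)$ and the rest on $(k,1)$ makes $(k,+)$ a best response. Hence $V\ge V_k\ge1/2+\delta$.

**Payoff from one group.** Hedge satisfies
$$y_{t+1,(h,+)}\le\exp\Big(-\frac\eta4\big[(1-4\delta_h)X_t(h,2)-X_t(h,1)\big]\Big).$$
Let $t$ be the last index in $\{0,\dots,T-1\}$ at which the bracket is at most $4\ln T/\eta$. Rounds after $t+1$ earn at most $1$ in total from group $h$. The first $t+1$ rounds earn at most
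$$X_t(h,2)+1\le V_hT_h+\frac{3\ln T}{\eta}+1,$$
where $T_h$ is the weight of group $h$ in $X_T$. We sum over $h$, and note that $T_k\le2T/3$ if $k$ is never exposed. In game $k$ this gives
$$\mathrm{Reg}(T)\ge\frac{\delta T}3\,P_k[k\text{ is never exposed}]-N\Big(\frac{3\ln T}\eta+2\Big).\tag{10}$$

**Information before exposure.** By Lemma 6, some $k$ has $P_0[k\text{ is ever exposed}]\le1/4$. Suppose $k$ is not exposed at time $t$. Comparing with action $0$, the probability of $(k,+)$ in round $t+1$ of game $0$ is $p\le e^{-\eta t/12}$. Game $k$ raises that one logit by some $d\in[0,\eta\delta t]$. The KL divergence between the two action distributions is
$$\ln(1-p+pe^d)-pd\le\tfrac12pd^2e^d\le\tfrac12(\eta\delta t)^2e^{-\eta t/24}.$$
For $0<u\le1$ we have $\sum_{t\ge0}t^2e^{-ut}\le16/u^3$. The divergences therefore sum to at most $8\cdot24^3\delta^2/\eta<1/8$.

Modify game $k$ so that the learner behaves as in game $0$ once $k$ has been exposed. This does not change the probability of exposure. The chain rule and Pinsker's inequality now give
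$$P_k[k\text{ is never exposed}]\ge\tfrac34-\tfrac14=\tfrac12 .$$
Substituting into (10) proves the theorem. $\blacksquare$
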